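# Exact cost functions for the continuous assignment bound: a polynomial algorithm and a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuous assignment problem gives a lower bound for one-machine scheduling once the completion cost of each task has been spread over time. The resulting cost function is *exact* if it charges every uninterrupted execution its true cost. With earliness and tardiness penalties, exact functions have a pseudopolynomial number of segments, and Sourd gave up exactness to obtain a polynomial bound. We show that exactness can be kept: all continuous piecewise linear completion costs admit exact functions whose bound is computable in polynomial time. The choice of these functions is decisive. Fix a positive ratio of earliness to tardiness penalties, and a convex piecewise linear shape for the function on the just-in-time window. The bound is then polynomial if the shape contains two particular slopes, and PP-hard otherwise. In particular, with binary data, the discrete assignment bound of Sourd and Kedad-Sidhoum is #P-hard to compute exactly, although the problem it relaxes is in NP.

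## 1 Introduction

Several standard lower bounds for one-machine scheduling allow preemption and charge each task for every instant at which it runs. An uninterrupted task must pay at most its true cost, and we call the charges *exact* when it always pays precisely this cost. For the problem with earliness and tardiness penalties, Sourd and Kedad-Sidhoum [10] use exact charges in the form of a staircase. They obtain a transportation problem with one node per time slot, whose size is pseudopolynomial. Sourd [9] introduced the continuous assignment problem to remove this drawback. He observed that the number of segments of an exact function must grow with the horizon, and therefore turned to inexact functions with a few segments.

This observation concerns the size of one representation. It leaves open whether a bound with exact charges can be computed in time polynomial in the length of the binary input. We show that it can, for arbitrary continuous piecewise linear completion costs. Our functions may have exponentially many segments, but some optimal solution uses only polynomially many, and these can be found. We also show that the staircase admits no such algorithm unless P = PP. Its optimal solutions may need exponentially many preemptions, and its value encodes a counting problem. For earliness and tardiness penalties in a fixed positive ratio, we determine which of the two behaviors occurs for every convex piecewise linear shape of the charges on the just-in-time window.

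Section 2 describes the relaxation, the exact functions and the related literature. Section 3 gives the polynomial algorithm. Section 4 is devoted to earliness-tardiness scheduling and contains the hardness proof, the classification and the consequences for the discrete bound.

## 2 Problem description

### 2.1 The relaxation

Tasks $1,\dots,n$ have durations $p_i>0$ and must be processed on one machine in $[0,T]$, where $T\ge\sum_{i\ge1}p_i$. Task $i$ has a piecewise linear cost function $f_i$, which may have jumps. Idle time is represented by a task $0$ with $p_0=T-\sum_{i\ge1}p_i$ and $f_0=0$. All data are rational and written in binary.

An *assignment* is a partition of $[0,T]$ into finite unions of intervals $A_0,\dots,A_n$ of measures $|A_i|=p_i$. The one-dimensional continuous assignment problem, 1-CAP, asks for

$$\mathrm{LB}=\min\sum_i\int_{A_i}f_i(t)\,dt .$$

We identify assignments that differ at finitely many points. At a jump, every function is given the smaller of its one-sided limits, so that its sublevel sets are closed.

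We use the duality theorem of [9]. The minimum is attained, and there is a vector $u$ such that an assignment is optimal if and only if

$$f_i(t)-u_i=\min_j\big(f_j(t)-u_j\big)\qquad\text{for all } i \text{ and almost all } t\in A_i. \tag{1}$$

When $p_0=0$, we take $u_0$ so small that task $0$ never attains the minimum.

An instance is *explicit* if each $f_i$ is given by the list of its segments. Such instances are solved in [9] by the ellipsoid method. We need the solution to be exact, so we record a short argument.

**Lemma 1.** *The value of an explicit instance and an optimal assignment with rational endpoints can be computed in polynomial time.*

*Proof.* Cut $[0,T]$ at all breakpoints. Translate a cell to $[0,L]$, write $f_i(t)=a_i+b_it$ on it, and renumber the tasks so that $b_0\ge\dots\ge b_n$. If task $i$ receives a length $x_i$ of the cell, an interchange argument shows that it is best to run the tasks in this order. With $y_i=x_0+\dots+x_i$, the cost of the cell is

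$$\sum_i a_ix_i+\frac12\sum_{i<n}(b_i-b_{i+1})y_i^2+\frac12b_nL^2 .$$

The problem is thus a convex quadratic program with linear constraints. Such programs can be solved exactly in polynomial time [6]. □

### 2.2 Exact cost functions

In the non-preemptive problem, task $i$ costs $c_i(C)$ when it completes at time $C$. The function $f_i$ is *exact* if

$$\int_{C-p_i}^{C}f_i(t)\,dt=c_i(C)\qquad\text{for all } C. \tag{2}$$

With exact functions, LB is a lower bound on the cost of any schedule in $[0,T]$, and an optimal assignment without preemption is an optimal schedule.

In the earliness-tardiness problem (ETSP), a task with duration $p$, due date $d$ and penalties $\alpha,\beta$ has $c(C)=\max(\alpha(d-C),\beta(C-d))$. The staircase of [10] is

$$f^{\rm step}(t)=\max(-\alpha k,\beta k),\qquad k=\lceil (t-d)/p\rceil .$$

It satisfies (2), since both sides agree on $d+p\mathbb Z$ and are affine in between. Differentiating (2) shows that two exact functions differ by a $p$-periodic function of mean zero. Hence, when $\alpha+\beta>0$, the exact functions are

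$$f(t)=f^{\rm step}(t)+(\alpha+\beta)\,\psi\big(\{(t-d)/p\}\big), \tag{3}$$

where $\{\cdot\}$ is the fractional part and $\int_0^1\psi=0$. We call $\psi$ the *profile*. It is the shape of $f$ on the just-in-time window $[d-p,d]$, where the staircase vanishes.

Transportation bounds were already used for weighted tardiness by Gelders and Kleindorfer [4]. For ETSP, Bülbül, Kaminsky and Yano [2] proposed coefficients that are piecewise linear in the index of the slot. Pan and Shi [7] proved that the best choice of coefficients gives the time-indexed linear programming bound. These formulations all have pseudopolynomial size. We know of no earlier polynomial algorithm under condition (2) for ETSP, and of no hardness result for the bound of [10].

The problem 1-CAP is also a semi-discrete optimal transport problem. Taşkesen et al. [11, 12] proved #P-hardness for semi-discrete transport and for transport from a product distribution. Their reductions use a space of unbounded dimension, whereas ours takes place on an interval. Staircases with different periods are also the source of the NP-hardness of response times in real-time scheduling [3]. A particular feature of (3) is that the period of a function equals the duration of its task. This is what makes the algorithm of Section 3 possible, and it is the main obstacle in Section 4.

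## 3 Solving the problem for flat cost functions

### 3.1 Existence of exact flat functions

Let $m$ be a positive integer. A $p$-periodic piecewise linear function $\varphi$ is an *$m$-valley* if:

1. it has at most $m$ breakpoints per period;
2. on some open interval of length $p$, it is nonincreasing, then constant on an interval of length at least $p/m$, then nondecreasing.

The first and last parts may be empty. The closure of the constant part and its translates by $p\mathbb Z$ are the *bottoms*. On them, $\varphi$ is minimum. Every point $t$ belongs to an interval $I_t$ such that

$$I_t\subseteq[t-p,t+p],\qquad I_t \text{ contains a bottom},\qquad \varphi\le\varphi(t)\text{ on } I_t. \tag{4}$$

To obtain $I_t$, descend from $t$ to the bottom of its period and cross that bottom. If $t$ separates two periods, use a side on which the limit of $\varphi$ is $\varphi(t)$.

The function $f_i$ is *$m$-flat* if $[0,T]$ is divided into at most $m$ intervals, called *zones*, inside each of which $f_i$ is an affine function plus an $m$-valley of period $p_i$. It is encoded by its zones, its affine functions and one period of each valley.

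**Lemma 2.** *Let $c$ be a continuous piecewise linear completion cost with at most $k\ge1$ breakpoints. An exact $k(k+1)$-flat function for $c$ can be constructed in polynomial time.*

*Proof.* Let $\tau_1<\dots<\tau_k$ include the breakpoints of $c$, and let $\lambda_0,\dots,\lambda_k$ be its successive slopes. Put

$$F(t)=\frac{\lambda_0t}{p}+\sum_{r=1}^k(\lambda_r-\lambda_{r-1})\max\Big(0,\Big\lceil\frac{t-\tau_r}{p}\Big\rceil\Big).$$

Then $\int_{C-p}^CF$ differs from $c(C)$ by a constant. The points $\tau_r$ delimit the zones. Let $B=\{\tau_1,\dots,\tau_k\}+p\mathbb Z$ and $\Delta=\sum_r|\lambda_r-\lambda_{r-1}|$. On the zone where $c$ has slope $\lambda_r$, the function $F(t)-\lambda_rt/p$ agrees with a $p$-periodic function $F_r$. This function has slope $(\lambda_0-\lambda_r)/p$ outside $B$, and jumps of absolute value at most $\Delta$ on $B$.

Choose consecutive points $x<y$ of $B$ with $y-x\ge p/k$. Define a $p$-periodic function $h$ as follows.

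- On $(x,y)$ it is convex. It takes the $k+1$ slopes $(\lambda_r-\lambda_0)/p$ in nondecreasing order, each on a length $(y-x)/(k+1)$.
- On $[y,x+p)$ it keeps the largest of these slopes, and it jumps up by $\Delta$ at each point of $B$.

Each $F_r+h$ is convex on $(x,y)$, has slope zero there on a length at least $p/(k(k+1))$, and is nondecreasing from then until $x+p$. It has at most $2k$ breakpoints per period. So $F+h$ is $k(k+1)$-flat, and adding a constant makes it exact. □

For ETSP, the construction is simple. On $[d-p,d]$ it gives

$$f(t)=\frac1p\max\Big(\alpha\big(d-\tfrac p2-t\big),\ \beta\big(t-d+\tfrac p2\big)\Big)-\frac{\alpha+\beta}{8}, \tag{5}$$

and (3) determines $f$ elsewhere.

### 3.2 Size of the optimal solution

Suppose that $f_1,\dots,f_n$ are $m$-flat and that $p_1\ge\dots\ge p_n$. Let $N=n+m$. We first assume that the instance is *generic*: segments belonging to different tasks, task $0$ included, have different slopes.

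Let $\mathcal P_k$ be the instance formed by tasks $1,\dots,k$, the rest of $[0,T]$ being idle. By genericity, ties in (1) occur at finitely many points, so $\mathcal P_k$ has a unique optimal assignment. Cut $[0,T]$ at all zone endpoints of $f_1,\dots,f_n$, at the points where the executed task changes, and at the breakpoints of the cost function of the executed task. The resulting intervals are the *pieces* of the assignment. The intervals $[rp_j,(r+1)p_j]\cap[0,T]$ with $r\in\mathbb Z$ are the *blocks* of task $j$.

**Lemma 3.** *In the optimal assignment of $\mathcal P_k$, each task $j\ge1$ uses $O(N^4)$ blocks. The number of pieces is bounded by a polynomial in $N$.*

*Proof.* Let $u$ be the vector of (1) for $\mathcal P_k$. Define

$$g_j=\min_{0\le i\le j}(f_i-u_i),\qquad X_j=\{f_j-u_j<g_{j-1}\}.$$

Up to finitely many points, $A_j\subseteq X_j\subseteq A_j\cup\dots\cup A_k$. Therefore

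$$|X_j|\le np_j. \tag{6}$$

We claim that, for every affine function $\ell$, the set $\{g_j>\ell\}$ has $O(N^3)$ components. For $j=0$ it has at most one. To pass from $j-1$ to $j$, we remove the closed set $Y=\{f_j-u_j\le\ell\}$. The number of components increases by at most the number of components of $Y$ contained in $\{g_{j-1}>\ell\}$.

These components of $Y$ lie in $X_j$. By (6), at most $nm$ of them have length at least $p_j/m$. At most $m+1$ contain a zone endpoint of $f_j$. Consider any other one, and let $Z$ be the open zone that contains it. On $Z$ we have

$$f_j(t)-u_j-\ell(t)=\varepsilon t+\varphi(t)+\text{constant},$$

where $\varphi$ is a valley. By symmetry, assume $\varepsilon\ge0$. This function is positive just outside the component on both sides, so the component contains a breakpoint $t$ of $\varphi$.

Suppose that $t+p_j\in Y\cap Z$. By (4), the function is at most its value at $t+p_j$ throughout $I_t\cap Z$. The component then contains a bottom or an endpoint of $Z$, which we have excluded. Moreover, the function is nondecreasing along $(t+p_j\mathbb Z)\cap Z$. So $t$ is the last point of $t+p_j\mathbb Z$ in $Y\cap Z$. There are at most $m$ such breakpoints per zone. The total increase is thus at most $nm+m+1+m^2$, and the claim follows.

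Now fix a zone $Z$ of $f_j$, and let $\ell$ be obtained from $f_j-u_j$ by replacing the valley of this zone with its minimum value. Then $X_j\cap Z$ is covered by the $O(N^3)$ components of $\{g_{j-1}>\ell\}\cap Z$. A bottom contained in one of them lies in $X_j$, so by (6) they contain at most $nm$ bottoms in total. An interval containing exactly $r$ bottoms has length less than $(r+2)p_j$. Hence $X_j\cap Z$ meets $O(N^3)$ blocks, and $A_j$ meets $O(N^4)$ blocks.

Each block carries $O(m^2)$ segments of $f_j$. An endpoint of a piece is a zone endpoint, or is given by an endpoint or a crossing of the segments in the blocks used. Their number is polynomial in $N$. □

### 3.3 The algorithm

The useful blocks are found by inserting the tasks from the longest to the shortest. The first half of the next proof is the usual sensitivity argument for minimum cost flows (see [1]).

**Lemma 4.** *In the optimal assignment of $\mathcal P_k$, each task $j\ge1$ runs only within distance $(m+2)p_j$ of the endpoints of the pieces of $\mathcal P_{k-1}$.*

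*Proof.* Let $A$ and $A'$ be the optimal assignments of $\mathcal P_{k-1}$ and $\mathcal P_k$, with $A_k=\emptyset$. For $i\ne j$, put a flow $|A_i\cap A'_j|$ on an arc from $i$ to $j$. This is a flow of value $p_k$ from task $0$ to task $k$.

Suppose that its support contains a cycle. Choose intervals of equal length in the sets $A_i\cap A'_j$ along the cycle, and exchange the two assignments on these intervals. Both remain feasible, and the sum of their costs is unchanged. So both remain optimal, contrary to uniqueness. The flow is therefore acyclic, and its decomposition into paths gives

$$|A_i\setminus A'_i|\le p_k\qquad\text{for all } i. \tag{7}$$

Let $t\in A'_j$ belong to a piece $I\subseteq A_i$. If $i=j$, then $|I|\le p_j$ and we are done. Otherwise, let $u$ be the vector of (1) for $\mathcal P_k$. The piece $I$ lies in one zone of $f_j$. Define $\ell$ from this zone as in the previous proof. Except for finitely many $t$,

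$$\ell(t)\le f_j(t)-u_j<f_i(t)-u_i .$$

Since $f_i$ is affine on $I$, the inequality $\ell<f_i-u_i$ holds on the whole interval $I'$ between $t$ and one endpoint of $I$. Task $i$ thus loses every bottom of $f_j$ contained in $I'$. By (7) and $p_k\le p_j$, there are at most $m$ of them. Hence $|I'|<(m+2)p_j$. □

**Theorem 5.** *For $m$-flat cost functions, the value of 1-CAP and an optimal assignment can be computed in time polynomial in $m$ and in the length of the input.*

*Proof.* A *selection* $S$ specifies some blocks of each task. To *restrict* an instance to $S$, keep each $f_j$ with $j\ge1$ on its selected blocks, and replace it elsewhere by a constant that exceeds all costs. The restricted instance is explicit, and its value is at least the original value. If $S$ covers an optimal assignment, the two values are equal. Whenever they are equal, an optimal assignment of the restricted instance is optimal for the original one.

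For a generic instance, start from the idle assignment of $\mathcal P_0$. For $k=1,\dots,n$:

1. for each $j\le k$, select the blocks within distance $(m+2)p_j$ of an endpoint of a current piece;
2. solve the restriction of $\mathcal P_k$ to this selection by Lemma 1, and list the new pieces.

This is correct by Lemma 4. By Lemma 3, one polynomial in $N$ bounds the number of selected blocks at every step. A restricted instance is determined by the input and by the integer indices of its blocks, so the lengths of the numbers do not accumulate from step to step. The running time is polynomial.

For an arbitrary instance, we use a perturbation, as in [9, Remark 3]. Replace $f_i(t)$ by $f_i(t)+i\eta t$, where $0<\eta\le1$. The functions remain $m$-flat. They are generic if $n\eta$ is less than every nonzero difference between two of the original slopes.

Let $V(\eta)$ be the perturbed value, and $V_S(\eta)$ the value of its restriction to $S$, with a large constant that does not depend on $\eta$. Both are $nT^2$-Lipschitz in $\eta$. Consider only the selections that respect the bound of Lemma 3. They are finite in number, and for each small $\eta>0$ one of them satisfies $V_S(\eta)=V(\eta)$. By continuity, one of them satisfies $V_S(0)=V(0)$.

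By Lemma 1, all the numbers $V_S(0)$, and hence $V(0)$, have denominators at most $D$, where $\log D$ is a fixed polynomial in $m$ and in the length of the input. Run the algorithm with a generic $\eta<1/(2nT^2D^2)$, and let $S$ consist of the blocks used by its output. Then

$$|V_S(0)-V(0)|\le2nT^2\eta<1/D^2,$$

so $V_S(0)=V(0)$. A last application of Lemma 1 solves the unperturbed instance. □

With Lemma 2, this answers the question of the introduction.

**Corollary 6.** *For any continuous piecewise linear completion costs, one can construct exact cost functions and solve the resulting instance of 1-CAP in polynomial time.*

## 4 Application to earliness-tardiness scheduling

Fix a rational $\gamma\in(0,1)$ and a profile $\psi$ that is continuous and piecewise linear on $[0,1]$, with rational data. An instance of $\mathrm{EXACT}(\gamma,\psi)$ consists of a horizon $T$ and of ETSP tasks with $\alpha_i=\gamma(\alpha_i+\beta_i)$. The problem is to compute LB for the functions (3). Define

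$$\chi_+(x)=\psi(x)-(1-\gamma)x,\qquad \chi_-(x)=\psi(x)+\gamma x .$$

With $x=\{(t-d)/p\}$, formula (3) reads, outside $d+p\mathbb Z$,

$$\frac{f(t)}{\alpha+\beta}=\begin{cases}(1-\gamma)(t-d+p)/p+\chi_+(x)&\text{if } t>d-p,\\ -\gamma\,(t-d+p)/p+\chi_-(x)&\text{if } t<d.\end{cases} \tag{8}$$

### 4.1 Profiles with a sharp minimum

**Theorem 7.** *Suppose that $\chi_+$ or $\chi_-$ has a unique minimizer on $[0,1]$. Given an instance of $\mathrm{EXACT}(\gamma,\psi)$ and a rational $\theta$, it is PP-hard to decide whether $\mathrm{LB}\le\theta$. This holds even with integer data and $T=\sum_{i\ge1}p_i$.*

*Proof.* We reduce from the following problem. Given nonnegative integers $a_1,\dots,a_q,b$ and a positive integer $H$, decide whether

$$H^*=\#\Big\{e\in\{0,1\}^q:\ \sum_ia_ie_i=b\Big\}$$

is at least $H$. It is PP-complete, because satisfiability reduces parsimoniously to subset sum [8].

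By appending an item, we may assume $a_q=b+1$, so that $e_q=0$ in every solution. Let $\mu=2\sum_ia_i+1$. Inserting a zero item at the front doubles $H^*$. By doubling $H$ with each insertion, we may also assume $H\ge\mu$.

The idea is as follows. Once a common linear term is removed, a cost function has one sharp notch per period. A task whose notches fall on all the highest peaks of the current lower envelope splits each peak in two. After $q$ such tasks, the peaks lie at subset sums. A further task, the probe, can be added at no reduced cost precisely when enough of these sums have the right residue. Auxiliary tasks make the durations agree with the periods.

*Regular tasks.* Let $\chi\in\{\chi_+,\chi_-\}$ have the unique minimizer $x_0$. For $\nu>0$, put

$$\varphi(y)=\nu\big(\chi(\{x_0+y\})-\chi(x_0)\big),$$

with our convention at jumps. On each side of $0$, this function either rises linearly from zero or jumps up. It jumps on at most one side. For a suitable rational $\nu$, there are thus rationals $\varepsilon>0$ and $\kappa\in[0,1]$ such that, with $\bar\kappa=1-\kappa$,

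$$\{\varphi\le z\}=\mathbb Z+[-\kappa z,\bar\kappa z]\qquad(0\le z\le\varepsilon).$$

Reversing time replaces $(\gamma,\psi(x))$ by $(1-\gamma,\psi(1-x))$ and $d_i$ by $T-d_i+p_i$. It preserves LB and exchanges $\kappa$ and $\bar\kappa$. So we may assume $\kappa\ge1/2$.

A *regular task* with duration $p$ and *notch* $(\xi,y)$ has $\alpha+\beta=\nu p$ and $d\equiv\xi-x_0p\pmod p$. We take $d\in(0,p]$ if $\chi=\chi_+$, and $d\in[T,T+p)$ if $\chi=\chi_-$. By (8), its cost on $[0,T]$ is

$$f(t)=\sigma t+u+G(t),\qquad G(t)=y+p\,\varphi\big((t-\xi)/p\big).$$

Here $u$ is an easily computed constant. The slope $\sigma$, equal to $\nu(1-\gamma)$ or $-\nu\gamma$, is common to all regular tasks. We have $G\ge y$ and

$$\{G\le y+z\}=\xi+p\mathbb Z+[-\kappa z,\bar\kappa z]\qquad(0\le z\le\varepsilon p). \tag{9}$$

*Parameters.* Let $\gamma_0=\min(\gamma,1-\gamma)$, $K_1=1+\max|\psi|$ and $K_2=(2K_1+2)/\gamma_0$. Fix an integer $K\ge\max(2/\varepsilon,16K_2)$. These constants depend only on $(\gamma,\psi)$.

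Put $N_i=K(K+1)2^i$. Let $R$ be the least power of two with $R\ge KN_q^2\mu$, and put $P_i=R^{q+1-i}$ for $1\le i\le q+1$. We define $s_q,\dots,s_1$ in this order, writing $W_i=\sum_{j>i}s_j$. The number $s_i$ is the least multiple of $P_{i+1}$ such that $s_i\equiv a_i\pmod\mu$ and

$$w_i:=N_{i-1}(s_i-W_i)-P_i-\mu\,\mathbf 1_{i=q}>0. \tag{10}$$

Since $\mu$ is odd, $s_i$ exists and $w_i\le N_{i-1}\mu P_{i+1}$. Finally, put

$$s_0=\mu R^{q+1},\qquad P_0=Ks_0,\qquad w_0=\frac{s_0}{K+1}-W_0,\qquad T=N_0s_0 .$$

We claim that

$$s_i\le P_i/K,\qquad W_i\le s_i/K,\qquad 0<w_i\le s_i/K\qquad(0\le i\le q). \tag{11}$$

For $i\ge1$, (10) gives $s_i>P_i/N_q\ge KN_q\mu P_{i+1}$, which proves the bound on $w_i$. Assume $W_i\le P_{i+1}$, as is the case for $i=q$. Then $W_i\le s_i/K$, and (10) gives

$$s_i\le P_i/N_0+3\mu P_{i+1}\le2P_i/N_0\le P_i/K .$$

Hence $W_{i-1}\le P_i$, and the induction continues. It ends with $W_0\le P_1<s_0/(K+1)$, which gives (11) for $i=0$. All these numbers are computed in polynomial time.

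*The envelope.* Define heights $h_i=s_0-s_1-\dots-s_i$ and sets of *peaks*

$$S_0=\{(j+\bar\kappa)s_0:\ 0\le j<N_0\},\qquad S_i=\{x-\bar\kappa s_i,\ x+\kappa s_i:\ x\in S_{i-1}\}.$$

Level $0$ consists of $K$ regular tasks of duration $P_0$, with notches $(js_0,0)$ for $0\le j<K$. For $1\le i\le q$, level $i$ consists of one regular task of duration $P_i$, with notch

$$\big(x+(\kappa-\bar\kappa)s_i,\ h_{i-1}-2s_i\big),\qquad x\in S_{i-1}.$$

The choice of $x$ is immaterial, because $P_i$ divides $s_0,\dots,s_{i-1}$. Let $g_i$ be the minimum, on $[0,T]$, of the functions $G$ of levels $0,\dots,i$.

**Lemma 8.** *For $0\le\rho\le s_i$, the set $\{g_i>h_i-\rho\}$ is the disjoint union of the $N_i$ intervals $(x-\bar\kappa\rho,\,x+\kappa\rho)$, $x\in S_i$. For $i\ge1$, the set $\{g_i<g_{i-1}\}$ consists, up to endpoints, of the intervals $(x-\bar\kappa s_i,\,x+\kappa s_i)$, $x\in S_{i-1}$. The integral of $g_{i-1}-g_i$ over each of them is $s_i^2$.*

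*Proof.* For $0\le z\le s_0$, (9) shows that $\{g_0\le z\}$ is the trace on $[0,T]$ of $s_0\mathbb Z+[-\kappa z,\bar\kappa z]$. This is the statement for $i=0$.

Let $i\ge1$, and let $G$ be the function of level $i$. We have $G\ge h_{i-1}-2s_i$ and $g_{i-1}\le h_{i-1}$. So we need only compare them at the heights $h_{i-1}-y$ with $0\le y\le2s_i$. By (11), both the induction hypothesis and (9) apply at these heights. Near $x\in S_{i-1}$, the sets $\{g_{i-1}>h_{i-1}-y\}$ and $\{G\le h_{i-1}-y\}$ are respectively

$$(x-\bar\kappa y,\ x+\kappa y)\qquad\text{and}\qquad[x-s_i+\kappa y,\ x+s_i-\bar\kappa y].$$

The other translates of the second interval miss the first, since $P_i\ge Ks_i$.

For $y\le s_i$, the second interval contains the first. For $y=s_i+\rho$, removing the second from the first leaves the two stated intervals around $x-\bar\kappa s_i$ and $x+\kappa s_i$. The intersections of the two intervals have length $\min(y,2s_i-y)$. As $y$ varies, their union is $(x-\bar\kappa s_i,x+\kappa s_i)$ up to endpoints. Integration over $y$ gives $s_i^2$. □

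Write $g=g_q$ and $v(t)=\sigma t+g(t)$. Every notch has nonnegative height, so $0\le g\le s_0$. By Lemma 8,

$$\int_0^Tv=\frac{\sigma T^2}{2}+\frac{N_0s_0^2}{2}-\sum_{i=1}^qN_{i-1}s_i^2. \tag{12}$$

Give each point of $[0,T]$ to a task of the first level that attains $g$ there. This defines the *territories*. By downward induction on $i$, the levels after $i$ together receive the intervals $(x-\bar\kappa W_i,x+\kappa W_i)$, $x\in S_i$. The territories are therefore as follows.

- The task of level $i\ge1$ receives the $N_{i-1}$ intervals $(x-\bar\kappa s_i+\kappa W_i,\ x+\kappa s_i-\bar\kappa W_i)$, $x\in S_{i-1}$. By (10), their total length is $P_i+w_i+\mu\mathbf 1_{i=q}$.
- The $j$th task of level $0$ receives the intervals $j's_0+(s_0-W_0)(-\kappa,\bar\kappa)$ with $j'\equiv j\pmod K$, intersected with $[0,T]$. Their total length is $(K+1)(s_0-W_0)=P_0+(K+1)w_0$.

In each of these intervals, the part to the left of the notch is called a *ramp*. A ramp of level $i$ has length $\kappa(s_i-W_i)\ge s_i/4$, and $g$ is affine on it. Each task of level $0$ has $K+1$ ramps in $[0,T]$.

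*The probe.* With $x_*=\bar\kappa(s_0-W_0)$, the final peaks are

$$x_*+js_0+\sum_ie_is_i\qquad\big(0\le j<N_0,\ e\in\{0,1\}^q\big).$$

Call a peak *good* if it belongs to $x_*+b+\mu\mathbb Z$. By the choice of $\mu$ and of the residues, this is equivalent to $\sum_ia_ie_i=b$. There are $N_0H^*$ good peaks.

Put $r=\mu/(\kappa N_0H)$, so that $r\le1/K$. The *probe* is a regular task with duration $\mu$ and notch $(x_*+b+\kappa r,\ h_q-r)$. Let $G_*$ be its function.

**Lemma 9.** *Up to finitely many points, $G_*\ge g$, with equality precisely on the intervals $[x,x+\kappa r]$ where $x$ is a good peak. These intervals have total length $\mu H^*/H$. Each lies in the first quarter of a ramp of level $q$.*

*Proof.* Suppose $G_*(t)\le g(t)$. Then $G_*(t)\le h_q$, so by (9) we have $t\in[x',x'+r]$ for some $x'\in x_*+b+\mu\mathbb Z$. Also $g(t)\ge h_q-r$, so by Lemma 8 we have $t\in[x-\bar\kappa r,x+\kappa r]$ for some $x\in S_q$.

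The number $x-x'$ is an integer of absolute value at most $2r<1$. Hence $x=x'$ is good and $t\in[x,x+\kappa r]$. Inside such an interval, both functions equal $h_q-(t-x)/\kappa$. The total length is $N_0H^*\kappa r=\mu H^*/H$. Finally, a good peak has $e_q=0$, so it is the left end of a ramp of level $q$, and $r\le s_q/4$. □

*The ballast.* We now fill the surplus of each territory. On each of the $N_0$ ramps of level $0$, we put a *ballast task* of duration $w_0$. For each $i\ge1$, we put a ballast task of duration $w_i$ on one ramp of level $i$. A ballast task is due at the midpoint of its ramp and has $\alpha+\beta=\Lambda$, where $\Lambda=|\sigma|T+s_0$. The durations of all the tasks now sum to $T$.

Consider a ballast task of level $i$, with due date $d$ and cost function $f$. By (3), we have $f\le K_1\Lambda$ on $[d-w_i,d]$, and

$$f(t)\ge\Lambda\big(\gamma_0|t-d|/w_i-K_1\big)\qquad\text{for all } t.$$

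Since $|v|\le\Lambda$, the difference $f-v$ is at most $(K_1+1)\Lambda$ on $[d-w_i,d]$. It exceeds this value when $|t-d|>K_2w_i$. So the minimum of $\int_Z(f-v)$ over the sets $Z$ of measure $w_i$ is attained within distance $K_2w_i\le s_i/16$ of $d$, hence in the middle half of the ramp. In this window $v$ is affine and $f$ has a bounded number of segments. The minimum can therefore be computed by Lemma 1. Let $B$ be the sum of these minima over the ballast tasks.

*The threshold.* Counting the probe among the regular tasks, put

$$\theta=\int_0^Tv+\sum_{j\text{ regular}}u_jp_j+B .$$

By (12), this number is computed in polynomial time. For any assignment,

$$\text{cost}-\theta=\sum_{j\text{ regular}}\int_{A_j}(G_j-g)+\Big(\sum_{j\text{ ballast}}\int_{A_j}(f_j-v)-B\Big). \tag{13}$$

Each integral in the first sum is nonnegative, and so is the term in parentheses.

If $\mathrm{LB}\le\theta$, an optimal assignment runs the probe only where $G_*=g$. Lemma 9 then gives $\mu\le\mu H^*/H$, that is, $H^*\ge H$.

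Conversely, suppose $H^*\ge H$. Give the probe a length $\mu$ of the intervals of Lemma 9, and give each ballast task its minimizing set. These sets are disjoint. Give each remaining task the rest of its territory, which has exactly the required length. The right side of (13) vanishes, so $\mathrm{LB}=\theta$.

Multiplying all times, or all penalties, by a constant multiplies LB by that constant. We can therefore make the data integral. □

By binary search on $H$, the computation of LB is also #P-hard under Turing reductions. For convex profiles, Theorems 5 and 7 cover every case.

**Corollary 10.** *Fix $\gamma\in(0,1)$ and a convex piecewise linear profile $\psi$, both rational. If $\psi$ has a segment of slope $-\gamma$ and a segment of slope $1-\gamma$, then $\mathrm{EXACT}(\gamma,\psi)$ is solvable in polynomial time. Otherwise its decision version is PP-hard.*

*Proof.* In the first case, $\chi_-$ and $\chi_+$ are convex and each has a horizontal segment. By (8), every $f_i$ is $m$-flat for a constant $m$, with at most two zones separated by $d_i$. Theorem 5 applies. In the second case, one of the two convex functions has no horizontal segment. It has a unique minimizer, and Theorem 7 applies. □

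In terms of $f$, the condition is that both slopes $-\alpha/p$ and $\beta/p$ occur on $[d-p,d]$. The function (5) has both. The staircase has neither.

### 4.2 The discrete assignment bound

For integer data, let $\mathrm{LB}^{\rm step}$ be the value of 1-CAP for the staircases, with the horizon $\max_id_i+\sum_{i\ge1}p_i$ used in [9]. The costs are constant on unit slots. By the integrality of the transportation problem, this value is the bound of Sourd and Kedad-Sidhoum.

**Theorem 11.** *With binary data, it is PP-hard to decide whether $\mathrm{LB}^{\rm step}\le\theta$, even if $\alpha_i=\beta_i$ for all $i$. Moreover, for infinitely many $n$, there is an instance with $n$ tasks and $O(n^2)$-bit numbers in which every optimal assignment has at least $2^{n/2-O(1)}$ preemptions.*

*Proof.* Apply the construction with $\gamma=1/2$, $\psi=0$ and $\chi=\chi_+$. Then $\kappa=\sigma=1$. We must check that extending the horizon from $T$ to any $T'>T$ changes nothing.

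Each function $t+G_j(t)$ is a nondecreasing staircase on $[0,T']$. So $v$ is nondecreasing on $[0,T]$, and $v(T)=T$ because $T$ is at a notch of level $0$. Extend $v$ by the constant $T$ on $(T,T']$, and extend $g(t)=v(t)-t$ accordingly. On this interval, $G_j\ge0>g$ for every regular task. We still have $|v|\le\Lambda$, so the minimizing sets of the ballast tasks are unchanged. Identity (13) now holds with the same $\theta$ and one more term, $\int_{A_0}(T-v)$. This term is nonnegative, and it vanishes for $A_0=(T,T']$. Both directions of the reduction remain valid.

For the second statement, take $q\ge3$, $a=(0,\dots,0,1)$, $b=0$ and $H=H^*=2^{q-1}$. There are $n=2q+O(1)$ tasks, and the numbers have $O(q^2)$ bits. In every optimal assignment, the probe occupies precisely the $N_02^{q-1}$ separated intervals of Lemma 9. □

The decision version of ETSP is in NP. By Toda's theorem $\mathrm{PH}\subseteq\mathrm P^{\rm PP}$ [13], the decision version of its relaxation lies outside the polynomial hierarchy, unless that hierarchy collapses.

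Sourd [9] notes that one cannot tell in advance whether the discrete or the continuous bound is the better one. This difficulty is inherent. Let $\mathrm{LB}^{\rm lin}$ be the variant of his bound in which $f=0$ on $[d-p,d]$ and

$$f(t)=\frac\beta2+\frac{\beta(t-d)}p\quad(t>d),\qquad f(t)=\frac\alpha2+\frac{\alpha(d-p-t)}p\quad(t<d-p).$$

It is computed in polynomial time by Lemma 1.

**Corollary 12.** *With binary data, it is PP-hard to decide whether $\mathrm{LB}^{\rm step}\le\mathrm{LB}^{\rm lin}$.*

*Proof.* Let $P$ be the total duration of the tasks. For both bounds, costs do not decrease as one moves away from the due date. Any part of a task at distance more than $P$ from its due date can be moved into idle time within distance $P$, on the same side. So a longer horizon changes neither bound, and both are additive over groups of tasks whose due dates are more than $2P$ apart.

The difference $\mathrm{LB}^{\rm step}-\mathrm{LB}^{\rm lin}$ takes both signs. In the two following groups, times are measured from a point far to the right of $0$.

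- Take two tasks with $p=2$, $\alpha=\beta=1$ and due dates $2$ and $3$. One unit must run outside $[0,3]$, so $\mathrm{LB}^{\rm step}\ge1$. Running them consecutively on $[-\frac12,\frac72]$ gives $\mathrm{LB}^{\rm lin}\le5/8$.
- Take a task with $p=d=2$ and $\alpha=\beta=1$, and a task with $p=4$, $d=3$ and $\alpha=\beta=10$. Running the first on $[-2,-1]\cup[3,4]$ gives $\mathrm{LB}^{\rm step}\le2$. Two units must run outside $[-1,3]$, where both cost functions of the continuous bound exceed $1$. So $\mathrm{LB}^{\rm lin}>2$.

Given an instance $I$ and a threshold $\theta$ from Theorem 11, add one of these groups far to the right. Choose it and scale its penalties so that its difference is $\mathrm{LB}^{\rm lin}(I)-\theta$, adding nothing if this number is zero. The difference for the whole instance is then $\mathrm{LB}^{\rm step}(I)-\theta$. A common factor makes all penalties integral again. □

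**Remark 1.** *The discrete bound is no harder than counting. The dual objective is $\sum_iu_ip_i+\int\min_i(f_i-u_i)$. It is concave and polyhedral, and its affine pieces have polynomial encoding length. Its value and a supergradient are sums over the slots, so a #P oracle evaluates them. The ellipsoid method [5] then maximizes it in polynomial time.*

**Remark 2.** *The hardness concerns the exact value. Keep the steps of $f^{\rm step}$ with $|k|\le1+1/\epsilon$, and replace the others by $\max(\beta(t-d),\alpha(d-p-t))/p$. This gives an explicit instance with $O(n/\epsilon)$ segments, whose value is within a factor $1+\epsilon$ of $\mathrm{LB}^{\rm step}$.*

## 5 Conclusion

Exactness and polynomial time are compatible in the continuous assignment bound, for all continuous piecewise linear completion costs. For earliness-tardiness scheduling with convex profiles, the complexity is decided by the shape of the periodic part of the cost near its minimum. A flat minimum lets a task split the lower envelope only a few times. A sharp minimum lets it double the number of peaks, and this makes the discrete assignment bound as hard as counting.

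Our classification leaves out some non-convex profiles, for example those with a flat global minimum and a sharp local one. An exact function also need not give a larger bound than an inexact one, as the proof of Corollary 12 shows. We have not tested the bound given by (5), and its efficiency in a branch-and-bound algorithm remains to be evaluated.
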